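# An Elementary Proof of Uniform Consistency on Compact Sets for Associated Kernels of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kokonendji and Libengué Dobélé-Kpoka obtained weak and strong uniform consistency on compact sets for associated kernel estimators of a bounded continuous density. The kernels have total variation $O(h^{-r})$ and concentrate in mean square at the target point, both uniformly on compact sets. We prove their theorem by comparing upper and lower sums over intervals of equal probability. The only probabilistic estimate is a binomial tail bound, which is proved here. The argument gives almost sure convergence whenever $h_n\to0$ and $nh_n^r/\log n\to\infty$, which is weaker than either of their bandwidth conditions. Their companion $L^1$ statement follows for compact supports. On a general interval, it holds exactly when the total mass of the estimator tends to one, and this can fail. Three lognormal kernels serve as examples.

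**AMS Subject Classification:** 62G07; 62G20.

**Keywords:** Asymmetric kernel, Bounded variation, Darboux sums, Lognormal kernel, Strong consistency.

## 1 Introduction

Consider independent observations $X_1,X_2,\ldots$ with values in an interval $\mathbb T\subseteq\mathbb R$ and common density $f$. Given bandwidths $h_n>0$ tending to $0$, the continuous associated kernel estimator of $f$ is

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_{x,h_n}(X_i),\qquad x\in\mathbb T. \tag{1.1}$$

Here $K_{x,h}$ is the density of a random variable $\mathcal Z_{x,h}$ whose support $\mathbb S_{x,h}\subseteq\mathbb T$ contains $x$, and

$$A(x,h):=\mathbb E(\mathcal Z_{x,h})-x\to0,\qquad B(x,h):=\operatorname{Var}(\mathcal Z_{x,h})\to0\qquad(h\to0). \tag{1.2}$$

Write $V(g)=\int_{\mathbb T}|dg|$ for the total variation of a function $g$ on $\mathbb T$, that is, the supremum of $\sum_k|g(u_k)-g(u_{k-1})|$ over finite increasing sequences in $\mathbb T$. We assume that, for some $r>0$ and some function $c$,

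$$h_n^{\,r}\,V(K_{x,h_n})\le c(x),\qquad x\in\mathbb T,\ n\ge1. \tag{1.3}$$

The main result of Kokonendji and Libengué Dobélé-Kpoka [11, Theorem 2.4] concerns a bounded continuous $f$, a locally bounded $c$ and a compact set $I\subseteq\mathbb T$. It states that $\sup_I|\widehat f_n-f|$ tends to $0$

- (i) in probability if $nh_n^{2r}\to\infty$;
- (ii) almost surely (a.s.) if $nh_n^{2r}/\log n\to\infty$.

Two conventions are implicit in its proof, and we adopt them: the limits (1.2) are uniform on $I$, and the variation includes any jumps at the ends of $\mathbb S_{x,h}$ inside $\mathbb T$. The statement is false if either is dropped (observation [B] below).

The proof in [11] follows the method of Nadaraya [14], which is the simplest earlier one known to us; see [2] and [3] for particular asymmetric kernels and [19] for a survey. An integration by parts reduces the problem to the uniform deviation of the empirical distribution function. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, in the form due to Massart [13], then controls this deviation.

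We use neither step. We cut $\mathbb T$ into intervals of equal probability and show that each receives its expected share of the sample, up to a small *relative* error. Since the kernel is nonnegative, this relative error passes to its upper and lower sums. One argument then gives (i) and (ii), with almost sure convergence in both, under the weaker condition

$$\rho_n:=\frac{nh_n^{\,r}}{\log n}\to\infty. \tag{1.4}$$

The ingredients are classical. Enclosing functions between simpler ones is the bracketing idea (e.g., [5]), the binomial estimate is Chernoff's [4], and the bias is treated as in Korovkin's theorem [12]. The passage to $L^1$ is due to Scheffé [18] and Glick [9]. The closest work in method is that of Devroye and Wagner [6], who approximate a fixed convolution kernel by step functions; see also [20]. For convolution kernels, condition (1.4) with $r=1$ goes back to [1] and [6]. Empirical process methods cover variable bandwidths and give relative deviation bounds ([7], [15], [16]). Associated kernels are also studied in [8], which we have not been able to consult. What is offered here is the short proof for the whole class (1.2)–(1.3), based on a partition that does not depend on the target point or on the shape of the kernel.

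Section 2 contains this proof. It also treats the $L^1$ statement [11, Theorem 2.6], which needs a correction when $\mathbb T$ is not compact. Section 3 applies the results to the lognormal kernels of [11].

## 2 Results and remarks

Fix an integer $m\ge1$. The distribution function of $X_1$ is continuous, so its quantiles of orders $j/m$ divide $\mathbb T$ into disjoint intervals $C_1,\ldots,C_m$, each of probability $1/m$. Let $N_j$ be the number of indices $i\le n$ with $X_i\in C_j$, and put

$$\delta_{n,m}=\max_{1\le j\le m}\left|\frac{mN_j}{n}-1\right|.$$

We start with an inequality that holds for every sample.

**Proposition 2.1.** *Let $g:\mathbb T\to[0,\infty)$ have finite variation, and let $\mu=\mathbb E\{g(X_1)\}$. Then, with $\delta=\delta_{n,m}$,*

$$\left|\frac1n\sum_{i=1}^ng(X_i)-\mu\right|\le\delta\mu+(1+\delta)\frac{V(g)}m. \tag{2.1}$$

*Proof.* Let $L=m^{-1}\sum_j\inf_{C_j}g$ and $U=m^{-1}\sum_j\sup_{C_j}g$. Then $L\le\mu\le U$. The oscillations of $g$ on disjoint intervals add up to at most $V(g)$, so $U-L\le V(g)/m$. Since $g\ge0$ and $(1-\delta)/m\le N_j/n\le(1+\delta)/m$, we have

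$$L-\delta L\le\frac1n\sum_{i=1}^ng(X_i)\le(1+\delta)U.$$

The left side is at least $\mu-V(g)/m-\delta\mu$, and the right side is at most $(1+\delta)\{\mu+V(g)/m\}$. ■

The relative error tends to zero even when there are nearly $n/\log n$ intervals.

**Proposition 2.2.** *If $m_n(\log n)/n\to0$, then $\delta_{n,m_n}\to0$ a.s.*

*Proof.* Write $m=m_n$. Each $N_j$ is binomial with mean $\lambda=n/m$. Hence, for $|t|\le1$,

$$\mathbb E\,e^{t(N_j-\lambda)}=e^{-t\lambda}\left(1+\frac{e^t-1}m\right)^n\le e^{\lambda(e^t-1-t)}\le e^{\lambda t^2}.$$

For $0<\varepsilon\le1$, Markov's inequality with $t=\pm\varepsilon/2$ and a sum over $j$ give

$$\mathbb P(\delta_{n,m}>\varepsilon)\le2m\exp\left(-\frac{n\varepsilon^2}{4m}\right).$$

For large $n$ we have $m\le n$ and $n\varepsilon^2/(4m)\ge3\log n$, so this is at most $2n^{-2}$. The Borel–Cantelli lemma concludes. ■

Next comes the bias.

**Proposition 2.3.** *Let $f$ be continuous on $\mathbb T$ and bounded by $M$. Then $\mathbb E\{\widehat f_n(x)\}\le M$ for all $x\in\mathbb T$. If (1.2) holds uniformly on a compact set $I\subseteq\mathbb T$, then $\mathbb E(\widehat f_n)\to f$ uniformly on $I$.*

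*Proof.* The first claim follows from $\mathbb E\{\widehat f_n(x)\}=\int_{\mathbb T}K_{x,h_n}f=\mathbb E\{f(\mathcal Z_{x,h_n})\}$. Let $\varepsilon>0$. By continuity of $f$ and compactness of $I$, there is $\eta>0$ such that $|f(u)-f(x)|\le\varepsilon$ whenever $x\in I$, $u\in\mathbb T$ and $|u-x|\le\eta$. Thus

$$|f(u)-f(x)|\le\varepsilon+M\eta^{-2}(u-x)^2,\qquad x\in I,\ u\in\mathbb T.$$

Substituting $u=\mathcal Z_{x,h_n}$ and taking expectations, we obtain

$$|\mathbb E\{\widehat f_n(x)\}-f(x)|\le\varepsilon+M\eta^{-2}\{A^2(x,h_n)+B(x,h_n)\}.$$

The last term tends to $0$ uniformly on $I$. ■

We can now prove the main theorem.

**Theorem 2.4.** *Let $f$ be bounded and continuous on $\mathbb T$, and let $I\subseteq\mathbb T$ be compact. Assume that (1.2) holds uniformly on $I$ and that (1.3) holds with $c$ bounded on $I$. If $nh_n^r/\log n\to\infty$, then*

$$\sup_{x\in I}|\widehat f_n(x)-f(x)|\xrightarrow{a.s.}0.$$

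*In particular, this holds if $nh_n^{2r}\to\infty$, which gives both parts of [11, Theorem 2.4].*

*Proof.* For $n\ge2$, take $m_n=\lceil\sqrt{\rho_n}\,h_n^{-r}\rceil$ and write $\delta_n=\delta_{n,m_n}$. Then

$$\frac{m_n\log n}n\le\frac1{\sqrt{\rho_n}}+\frac{\log n}n\to0,$$

so $\delta_n\to0$ a.s. by Proposition 2.2. Let $M=\sup f$. Inequality (2.1) with $g=K_{x,h_n}$ gives, simultaneously for all $x$ with $c(x)<\infty$,

$$|\widehat f_n(x)-\mathbb E\{\widehat f_n(x)\}|\le M\delta_n+(1+\delta_n)\frac{c(x)}{\sqrt{\rho_n}}. \tag{2.2}$$

Almost surely, the right side tends to $0$ uniformly on $I$. Proposition 2.3 now gives the convergence. Finally, if $nh_n^{2r}\to\infty$, then $\rho_n=(nh_n^{2r})^{1/2}\sqrt n/\log n\to\infty$. ■

Inequality (2.2) also settles convergence in $L^1$. For this, suppose that $K_{x,h}(u)$ is jointly measurable in $(x,u)$, and define the possibly infinite quantities

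$$\Lambda_n(u)=\int_{\mathbb T}K_{x,h_n}(u)\,dx,\qquad W_n=\int_{\mathbb T}\widehat f_n(x)\,dx=\frac1n\sum_{i=1}^n\Lambda_n(X_i).$$

**Theorem 2.5.** *Let $f$ be bounded and continuous on $\mathbb T$. Assume (1.2) at each point, (1.3) with $c$ finite almost everywhere, and (1.4).*

*(a) If $c$ is integrable on a compact set $I\subseteq\mathbb T$, then $\int_I|\widehat f_n-f|\to0$ a.s.*

*(b) We have $\int_{\mathbb T}|\widehat f_n-f|\to0$ a.s., or in probability, if and only if $W_n\to1$ in the same sense.*

*(c) The almost sure convergence in (b) holds if*

$$\sup_{n,u}\Lambda_n(u)<\infty\quad\text{and}\quad\limsup_{n\to\infty}\Lambda_n(u)\le1\ \text{ for every }u\in\mathbb T. \tag{2.3}$$

*Proof.* We work on the event $\{\delta_n\to0\}$, which has probability one. By (2.2) and Proposition 2.3 with $I=\{x\}$, we have $\widehat f_n(x)\to f(x)$ wherever $c(x)<\infty$. Moreover, (2.2) gives $\widehat f_n\le2M+c$ for all large $n$. Part (a) follows by dominated convergence.

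For (b), write

$$\int_{\mathbb T}|\widehat f_n-f|=W_n-1+2\int_{\mathbb T}(f-\widehat f_n)^+. \tag{2.4}$$

The last integral tends to $0$ by dominated convergence, since $(f-\widehat f_n)^+\le f$.

For (c), put $G_k=\sup_{n\ge k}\Lambda_n$. The strong law of large numbers gives $\limsup_nW_n\le\mathbb E\{G_k(X_1)\}$ a.s. for each $k$. Letting $k\to\infty$ and using (2.3), we get $\limsup_nW_n\le1$ a.s. The nonnegative left side of (2.4) therefore tends to $0$. ■

**Remark 2.6.** Theorem 2.6 of [11] asserts convergence in $L^1(\mathbb T)$ for locally integrable $c$, under the bandwidth conditions in (i) and (ii). Part (a) proves it when $\mathbb T$ is compact. For general $\mathbb T$ it is false as printed (observation [C]). The proof of [11, Proposition 2.5] uses the further property $\Lambda_n\simeq1$. Condition (2.3) is a precise form of this property, and part (c) proves the assertion under it.

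Four observations complete the section.

**[A]** *Comparison with the earlier proof.* Integration by parts bounds the random error by $c(x)h_n^{-r}\sup|F_n-F|$, where $F_n$ and $F$ are the empirical and true distribution functions. Part (i) then requires the exact order $n^{-1/2}$ of this supremum, which is what DKW supplies. The usual elementary substitute, a union bound over a grid, loses a factor $\sqrt{\log n}$ and misses (i). In (2.2), the sampling error $\delta_n$ is multiplied only by bounded quantities. No rate is needed for it, so a union bound suffices and the weak and strong cases merge.

**[B]** *Both conventions are needed.* Let $f$ be standard normal, $I=[0,1]$ and $h_n=n^{-1/3}$.

First let $K_{x,h}$ be normal with mean $x+\mathbf 1_{(0,h)}(x)$ and variance $h^2$. Then (1.2) holds at each point, and (1.3) holds with $r=1$ and $c=1$. However, $\widehat f_n(h_n/2)$ is the ordinary Gaussian kernel estimate at $1+h_n/2$. By Theorem 2.4 it tends a.s. to $f(1)\ne f(0)$, so uniform convergence on $I$ fails.

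Next let $K_{x,h}$ be uniform on $[x-e^{-1/h},x+e^{-1/h}]$. Then (1.2) holds uniformly, and the kernel has no variation apart from its two end jumps. Yet $\widehat f_n(X_i)\ge\exp(n^{1/3})/(2n)$ for $i\le n$, so $\sup_I\widehat f_n\to\infty$ a.s.

**[C]** *The total mass need not tend to one.* Take $f(x)=e^{-x}$ on $\mathbb T=(0,\infty)$, $h_n=n^{-1/3}$, and the inverse Gaussian kernel of Scaillet [17],

$$K_{x,h}(u)=\frac1{\sqrt{2\pi hu^3}}\exp\left\{-\frac{(u-x)^2}{2hx^2u}\right\}.$$

It is unimodal, with $A=0$ and $B=hx^3$. For $h\le1$,

$$\sqrt h\,K_{x,h}(u)\le K_{x,1}(u)\le e^{1/x}\,\frac{e^{-1/(2u)}}{\sqrt{2\pi u^3}}\le\frac{e^{1/x}}2,$$

the fraction in $u$ being largest at $u=1/3$. Hence (1.3) holds with $r=1/2$ and $c(x)=e^{1/x}$, and the stated hypotheses of [11, Theorem 2.6] are met. But for each $u>0$, $K_{x,h}(u)$ has a positive limit as $x\to\infty$. Therefore $\int_{\mathbb T}|\widehat f_n-f|=\infty$ for every sample.

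**[D]** *Condition (1.4) cannot be relaxed to $\liminf\rho_n>0$, even for uniform convergence in probability.* Let $f=1$ on $\mathbb T=[0,1]$, let $K_{x,h}$ be uniform on $[x-h,x+h]\cap\mathbb T$, and take $h_n=(\log n)/(4n)$ for $n\ge2$. Then $r=1$ and $\rho_n=1/4$.

Choose $k_n=\lfloor1/(2h_n)\rfloor$ non-overlapping intervals of length $2h_n$ in $\mathbb T$. Each contains no observation with probability $p_n=(1-2h_n)^n\sim n^{-1/2}$. These events have nonpositive covariances, because $(1-4h_n)^n\le p_n^2$. By Chebyshev's inequality, some interval is empty with probability at least $1-1/(k_np_n)\to1$. At its midpoint, $\widehat f_n=0$.

## 3 Applications to lognormal kernel estimators

Let $f$ be bounded and continuous on $\mathbb T=(0,\infty)$. The three kernels of [11, Section 3] are built from the densities

$$\ell_{x;s,b}(u)=\frac1{ub\sqrt{2\pi}}\exp\left\{-\frac{(\log u-\log x-s)^2}{2b^2}\right\},\qquad u>0.$$

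The mean is $xe^{s+b^2/2}$ and the variance is $x^2e^{2s+b^2}(e^{b^2}-1)$. Thus (1.2) holds uniformly on compact sets whenever $s$ and $b$ tend to $0$ with $h$. The variation is twice the value at the mode $xe^{s-b^2}$, and integrals in $x$ become Gaussian integrals after the substitution $x=e^y$. For every real $p$, this gives

$$V(\ell_{x;s,b})=\sqrt{\frac2\pi}\,\frac{e^{b^2/2-s}}{xb},\qquad\int_0^\infty x^p\ell_{x;s,b}(u)\,dx=u^pe^{(p+1)^2b^2/2-(p+1)s}. \tag{3.1}$$

The *mode-dispersion kernel* has $(s,b)=(h^2,h)$. By (3.1), it satisfies (1.3) with $r=1$ and $c(x)=1/x$. Also $\Lambda_n=e^{-h_n^2/2}$, so (2.3) holds.

The *modified kernel* is $\ell_{y;-h^2/2,h}$, where $y=x$ for $x>\alpha$ and $y=\alpha^3/x^2$ for $x\le\alpha$. We assume that the width $\alpha=\alpha(h)$ of the boundary region tends to $0$ with $h$. On any compact set we then have $y=x$ for small $h$, so (1.2) holds uniformly there. Since $y\ge x$, (1.3) holds with $r=1$ and $c(x)$ a constant multiple of $1/x$. Changing variables in the boundary region and using (3.1) with $p=0$ and $p=-3/2$, we find, for $h=h_n$,

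$$\Lambda_n(u)=\int_\alpha^\infty\left\{1+\frac12\Big(\frac\alpha y\Big)^{3/2}\right\}\ell_{y;-h^2/2,h}(u)\,dy\le e^{h^2}+\frac12\min\left\{e^{h^2},\Big(\frac\alpha u\Big)^{3/2}\right\}.$$

Hence (2.3) holds again.

The *kernel of Jin and Kawczak* [10], as parametrized in [11], has $b=2\sqrt{\log(1+h)}$ and $s=h^2+b^2$. It satisfies (1.3) with $r=1/2$ and $c(x)$ a constant multiple of $1/x$, and $\Lambda_n\le1$.

By Theorems 2.4 and 2.5, the first two estimators converge to $f$ almost surely, uniformly on compact sets and in $L^1(0,\infty)$, whenever $h_n\to0$ and $nh_n/\log n\to\infty$. The same is true of the third whenever $h_n\to0$ and $n\sqrt{h_n}/\log n\to\infty$. In [11], the exponent $r=2$ is used for all three kernels, which leads to the condition $nh_n^4/\log n\to\infty$ for strong convergence. The improvement comes partly from the exact variation in (3.1) and partly from (1.4).
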